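\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title*{On the admissible parameter sequences of a fixed-point continuation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The fixed-point continuation method minimizes a convex cost function $f+\lambda g$ on $\R^d$ by proximal-gradient steps in which $\lambda$ is replaced by a varying parameter $\lambda_n$. It is known to converge when $\sum_n|\lambda_n-\lambda|<\infty$, that is, when the partial sums of $\lambda_n-\lambda$ have finite $1$-variation. We prove that finite $2$-variation is enough, with no additional assumption on the problem or the step-size, and that the exponent $2$ is the best possible. The same condition may be imposed on errors in the gradient. For least squares data terms we determine the admissible sequences exactly: the method converges for all convex penalties if and only if $\sum_n(\lambda_n-\lambda)^2<\infty$, and for all polyhedral penalties if and only if $\lambda_n\to\lambda$.}

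\section{Introduction}\label{sec:intro}

This paper studies how freely the penalty parameter may be varied while the following problem is being solved iteratively.
\begin{problem}\label{problem}
Find a minimizer of
\begin{equation}\label{eq:problem}
F_\lambda(u)=f(u)+\lambda g(u),\qquad u\in\R^d,
\end{equation}
under these assumptions:
\begin{itemize}
\item $f:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient, with $L>0$;
\item $g:\R^d\to\R\cup\{+\infty\}$ is a proper closed convex function;
\item $\lambda>0$, and the set $S$ of minimizers of $F_\lambda$ is not empty.
\end{itemize}
\end{problem}
Write $\prox_{h}(a)=\argmin_u \frac12\|u-a\|^2+h(u)$. Given a step-size $0<\alpha<2/L$ and positive numbers $\lambda_n$, the \emph{fixed-point continuation method} is
\begin{equation}\label{eq:method}
\begin{cases}
u_0\in\R^d\\
u_{n+1}=\prox_{\alpha\lambda_n g}(u_n-\alpha\nabla f(u_n)),\quad n=0,1,\ldots
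\end{cases}
\end{equation}
For $\lambda_n=\lambda$ this is the proximal-gradient algorithm \cite{CW}. Varying parameters are used in sparse and low rank recovery \cite{HYZ,GM}, and they allow one to explore the trade-off between $f$ and $g$ in a single run \cite{Fest,LR}. With $\lambda$, $L$ and $\alpha$ fixed, we call $(\lambda_n)_{n\in\N}$ \emph{admissible} for a class of instances of Problem~\ref{problem} if the iterates \eqref{eq:method} converge to a point of $S$ for every instance in the class and every $u_0$.

Fest, Heikkil\"a, Loris, Martin, Ratti, Rebegoldi and Sarnighausen \cite[Theorem~1]{Fest} proved that a sequence is admissible for all instances if
\begin{equation}\label{eq:l1}
\sum_{n=0}^\infty|\lambda_n-\lambda|<\infty .
\end{equation}
Absolute summability is also the usual hypothesis in the theory of inexact and non-stationary splitting methods \cite{CW,LFP}. Atchad\'e, Fort and Moulines \cite[Theorem~2]{AFM} allow gradient errors that are only conditionally summable, but they assume the convergence of a series that involves the unknown iterates. The recent analysis of non-summable errors in \cite{LMT} leads to approximate solutions. In hierarchical minimization, slowly varying parameters are handled by the Attouch--Czarnecki condition, which ties their speed to the growth of the cost function \cite{AC,ACC,BCCH}.

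We show that \eqref{eq:l1} can be replaced by the weaker condition
\begin{equation}\label{eq:v2}
\sup\ \sum_j\Big|\sum_{n\in I_j}(\lambda_n-\lambda)\Big|^2<\infty ,
\end{equation}
where the supremum runs over all finite families of disjoint finite intervals $I_j\subset\N$ (Theorem~\ref{thm:main}). With exponent $1$ in place of $2$, this would be exactly \eqref{eq:l1}. Condition \eqref{eq:v2} involves neither the iterates nor the functions $f$ and $g$. It covers, for example, $\lambda_n-\lambda=(-1)^nn^{-\theta}$ for all $\theta>1/2$, where \eqref{eq:l1} needs $\theta>1$. The square in \eqref{eq:v2} cannot be replaced by any non-decreasing function that is $o(t^2)$ at the origin.

If $\lambda_n-\lambda$ has a constant sign, then \eqref{eq:l1} is necessary for the class of all instances (Remark~\ref{rem:sign}), so any progress must use some structure. For least squares and similar data terms we obtain a complete answer, whatever the signs. A sequence is admissible for all convex $g$ if and only if $\sum_n(\lambda_n-\lambda)^2<\infty$. It is admissible for all polyhedral $g$, such as the $\ell_1$-norm, if and only if $\lambda_n\to\lambda$. The set $S$ may be unbounded. Sufficiency in the first statement is an instance of the Attouch--Czarnecki mechanism. To our knowledge, its necessity for each individual sequence and the polyhedral result are new.

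Section~\ref{sec:variation} collects the properties of condition \eqref{eq:v2} that we need. The convergence theorems are proved in section~\ref{sec:convergence}. Section~\ref{sec:examples} contains the examples showing that they are sharp, and section~\ref{sec:conclusions} concludes.

\section{Variation of a sequence}\label{sec:variation}

Intervals of indices are always intervals of integers. For a sequence $a=(a_n)$ in a Euclidean space and an interval $I$, set
\begin{equation}\label{eq:V}
V(a;I)=\sup\Big(\sum_j\Big\|\sum_{n\in I_j}a_n\Big\|^2\Big)^{1/2},\qquad V(a)=V(a;\N),
\end{equation}
with the supremum over finite families of disjoint finite intervals $I_j\subset I$. This is the $2$-variation of the partial sums of $a$, in the sense of Wiener and Young \cite{Young}. Condition \eqref{eq:v2} says that $V((\lambda_n-\lambda)_n)$ is finite.

\begin{property}\label{prop:V}
The following statements hold.
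\begin{enumerate}
\item $V$ satisfies the triangle inequality, and $(\sum_n\|a_n\|^2)^{1/2}\le V(a)\le\sum_n\|a_n\|$.
\item If $I_j\subset I$ are disjoint intervals, then $\sum_jV(a;I_j)^2\le V(a;I)^2$. If $V(a)<\infty$, then $V(a;[M,\infty))\to0$ as $M\to\infty$.
\item If $a$ is real and the tails $t_n=\sum_{k\ge n}a_k$ exist, then $V(a)^2\le2\sum_n|a_n|(|t_n|+|t_{n+1}|)$.
\end{enumerate}
\end{property}
\begin{proof}
1) The triangle inequality is inherited from $\ell^2$. Singletons give the lower bound, and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$ gives the upper bound.

2) Families chosen in disjoint intervals can be merged, which proves the first claim. In particular $V(a;[M,\infty))^2\le V(a)^2-V(a;[0,M))^2$. The right hand side tends to zero because the families in \eqref{eq:V} are finite.

3) The function $\omega(t)=t|t|$ satisfies $\frac12(s-t)^2\le|\omega(s)-\omega(t)|\le|s-t|(|s|+|t|)$. Hence
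\[
\Big|\sum_{n=M}^Na_n\Big|^2\le2|\omega(t_M)-\omega(t_{N+1})|\le2\sum_{n=M}^N|a_n|(|t_n|+|t_{n+1}|),
\]
and it remains to add these inequalities over disjoint intervals.
\end{proof}

\begin{remark}\label{rem:sign}
For $d=1$, $f(u)=-\lambda u$ and $g(u)=u$, method \eqref{eq:method} reads $u_{n+1}=u_n-\alpha(\lambda_n-\lambda)$. Thus $\sum_n(\lambda_n-\lambda)$ must converge if the sequence is admissible for all instances. For deviations of constant sign this is \eqref{eq:l1}. At the other extreme, let $\lambda_n=\lambda+(-1)^n\beta_n$ with $\beta_n\downarrow0$. Then $|t_n|\le\beta_n$, so by Property~\ref{prop:V} condition \eqref{eq:v2} is equivalent to $\sum_n\beta_n^2<\infty$.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

Errors $b_n\in\R^d$ in the gradient can be treated at no extra cost, so we consider
\begin{equation}\label{eq:inexact}
u_{n+1}=\prox_{\alpha\lambda_n g}\big(u_n-\alpha\nabla f(u_n)-\alpha b_n\big),\qquad 0<\alpha<2/L .
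\end{equation}
We use two standard consequences of the assumptions on $f$ (see \cite[Theorem~18.15]{BC}). For all $u,u^+,y\in\R^d$,
\begin{align}
\langle\nabla f(u)-\nabla f(y),u-y\rangle&\ge\tfrac1L\|\nabla f(u)-\nabla f(y)\|^2,\label{eq:coco}\\
\langle\nabla f(u),y-u^+\rangle&\le f(y)-f(u^+)+\tfrac L2\|u^+-u\|^2.\label{eq:three}
\end{align}
Every $\hat u\in S$ satisfies $-\nabla f(\hat u)\in\lambda\partial g(\hat u)$. By \eqref{eq:coco} and the monotonicity of $\partial g$, the vector $v=\nabla f(\hat u)$ does not depend on $\hat u\in S$. Every point of $S$ therefore minimizes both
\[
\tilde f=f-\langle v,\cdot\rangle-c_1\qquad\text{and}\qquad\tilde g=\lambda g+\langle v,\cdot\rangle-c_2 .
\]
We choose $c_1,c_2$ so that both minima are zero. Then $\tilde f+\tilde g=F_\lambda-\min F_\lambda$, and $\tilde f$ also satisfies \eqref{eq:coco} and \eqref{eq:three}. Finally we set $e_0=0$ and
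\begin{gather*}
\mu_n=\lambda_n/\lambda,\qquad\delta_n=\mu_n-1,\qquad e_{n+1}=\alpha(\delta_nv-b_n),\\
\Delta_n=u_{n+1}-u_n,\qquad G_n=\nabla\tilde f(u_n).
\end{gather*}

The analysis rests on four lemmas. The first three are of a familiar kind. In particular, Lemma~\ref{lem:series} is a version of the criterion in \cite[Theorem~2]{AFM}.

\begin{lemma}\label{lem:step}
The iterates \eqref{eq:inexact} satisfy
\begin{equation}\label{eq:incl}
e_{n+1}-\Delta_n=\alpha G_n+\alpha\mu_nq_{n+1}\quad\text{with}\quad q_{n+1}\in\partial\tilde g(u_{n+1}).
\end{equation}
Moreover, there is $c>0$, depending only on $\alpha$ and $L$, such that for all $\hat u\in S$
\begin{multline}\label{eq:step}
\|u_{n+1}-\hat u\|^2+c\big(\|\Delta_n\|^2+\|G_n\|^2+\tilde f(u_{n+1})+\mu_n\tilde g(u_{n+1})\big)\\
\le\|u_n-\hat u\|^2+2\langle u_{n+1}-\hat u,e_{n+1}\rangle .
\end{multline}
\end{lemma}
\begin{proof}
By definition of the proximal map, $-\Delta_n=\alpha\nabla f(u_n)+\alpha b_n+\alpha\lambda_np$ for some $p\in\partial g(u_{n+1})$. This is \eqref{eq:incl} with $q_{n+1}=\lambda p+v$. Insert \eqref{eq:incl} in the identity
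\[
\|u_{n+1}-\hat u\|^2=\|u_n-\hat u\|^2-\|\Delta_n\|^2+2\langle u_{n+1}-\hat u,\Delta_n\rangle
\]
and use $\langle q_{n+1},u_{n+1}-\hat u\rangle\ge\tilde g(u_{n+1})$. With $\Gamma_n=\|\Delta_n\|^2+2\alpha\langle G_n,u_{n+1}-\hat u\rangle$, we get
\[
\|u_{n+1}-\hat u\|^2+\Gamma_n+2\alpha\mu_n\tilde g(u_{n+1})\le\|u_n-\hat u\|^2+2\langle u_{n+1}-\hat u,e_{n+1}\rangle .
\]
By \eqref{eq:coco},
\[
\Gamma_n\ge\|\Delta_n\|^2+2\alpha\langle G_n,\Delta_n\rangle+\tfrac{2\alpha}L\|G_n\|^2\ge c_0(\|\Delta_n\|^2+\|G_n\|^2)
\]
for some $c_0>0$, because $\alpha^2<2\alpha/L$. By \eqref{eq:three} with $y=\hat u$, we also have $2\alpha\tilde f(u_{n+1})\le\Gamma_n+\|\Delta_n\|^2\le(1+1/c_0)\Gamma_n$. These two lower bounds on $\Gamma_n$ give \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:series}
Suppose that $\lambda_n\to\lambda$ and that $\sum_n\langle u_n-\hat u,e_n\rangle$ converges for each $\hat u\in S$. Then $(u_n)_{n\in\N}$ converges to a point of $S$, and
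\begin{equation}\label{eq:gaps}
\sum_{n\ge1}\big(F_\lambda(u_n)-\min F_\lambda\big)<\infty .
\end{equation}
\end{lemma}
\begin{proof}
The sequence $\|u_n-\hat u\|^2-2\sum_{m\le n}\langle u_m-\hat u,e_m\rangle$ is bounded below. By \eqref{eq:step} it decreases at step $n$ by at least $c\min(1,\mu_n)(\tilde f+\tilde g)(u_{n+1})$. This proves \eqref{eq:gaps} and the convergence of $\|u_n-\hat u\|$ for each $\hat u\in S$. So there is a cluster point $u^\dagger$. It lies in $S$ by \eqref{eq:gaps} and lower semicontinuity, and the choice $\hat u=u^\dagger$ shows that $u_n\to u^\dagger$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing and positive on $(0,\infty)$. If $t_n\ge0$, $\eta_n\to0$ and $t_{n+1}+\omega(t_{n+1})\le t_n+\eta_n$ for large $n$, then $t_n\to0$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. For large $n$ we have $\eta_n\le\omega(\epsilon)/2$, so $t_{n+1}\le\max\{\epsilon,t_n-\omega(\epsilon)/2\}$. The sequence thus enters $[0,\epsilon]$ and stays there.
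\end{proof}

The fourth lemma is the main new tool. It bounds the series in Lemma~\ref{lem:series} by the $2$-variation of the perturbation. Its hypothesis \eqref{eq:order} says that, apart from the perturbation $e_n$, each step is approximately an inward normal to the set of visited points of lower level. Two known ideas lie behind it. Descent curves of nested convex sets obey length bounds that depend on the dimension \cite{MP}, and an inscribed ball controls the total reflection on the boundary of a convex set \cite{Tanaka} (see \cite{CMR} for rough perturbations). No ball is available here. We use a segment instead, which controls one direction, and we treat the other directions by induction.

\begin{lemma}\label{lem:key}
For each integer $d\ge0$ there is a constant $C_d$ with the following property. Let $x_n,e_n\in\R^d$, $\ell_n\in\R$ and $\epsilon_n\ge0$ be given for $n\in I=[M,N]$. Put $k_n=e_n-(x_n-x_{n-1})$ for $M<n\le N$, and assume that
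\begin{equation}\label{eq:order}
\langle k_n,x_m-x_n\rangle\le\epsilon_n\quad\text{whenever } M<n\le N,\ m\in I\text{ and }\ell_m\le\ell_n .
\end{equation}
Let $z\in\R^d$, $R\ge\max_{n\in I}\|x_n-z\|$, $V=V(e;I)$ and $\cE=\sum_{n\in I}\epsilon_n$. Then
\begin{equation}\label{eq:key}
\Big|\sum_{n\in I}\langle x_n-z,e_n\rangle\Big|\le C_d\,V\big(R+V+\sqrt{\cE}\big).
\end{equation}
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. Let $d\ge1$ and assume the result in dimension $d-1$. The letter $C$ denotes constants that depend only on $d$.

Replacing $z$ by one of the $x_m$ changes the sum in \eqref{eq:key} by at most $RV$ and at most doubles $R$. We may therefore assume that $z$ is a point $x_m$ of lowest level $\ell_m$. By \eqref{eq:order},
\[
D_n:=\langle k_n,x_n-z\rangle+\epsilon_n\ge0\qquad(M<n\le N).
\]
Put $D_M=0$ and $\cD=\sum_{n\in I}D_n$. For $M<n\le N$ we have
\begin{equation}\label{eq:energy}
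\|x_n-z\|^2-\|x_{n-1}-z\|^2\le2\langle x_n-z,x_n-x_{n-1}\rangle=2\langle x_n-z,e_n\rangle-2D_n+2\epsilon_n .
\end{equation}

We cut $I$ into consecutive blocks $I_1,\dots,I_\nu$ as follows. Block $I_i$ starts at $s_i$, with $s_1=M$. We set $r_i=\|x_{s_i}-z\|$ and let $s_{i+1}$ be the first index $n>s_i$ in $I$, if there is one, with $\|x_n-z\|\notin[r_i/2,2r_i]$. Write
\[
J_i=\sum_{n\in I_i}\langle x_n-z,e_n\rangle,\quad V_i=V(e;I_i),\quad\cD_i=\sum_{n\in I_i}D_n,\quad\cE_i=\sum_{n\in I_i}\epsilon_n .
\]
Steps 1 to 3 below prove that
\begin{equation}\label{eq:block}
|J_i|\le CV_i\big(r_i+V_i+\sqrt{\cE_i}+\sqrt{\cD_i}\big).
\end{equation}
If $r_i=0$ then $J_i=0$, so we assume there that $r_i>0$.

\emph{Step 1: one direction has controlled total variation.}
Let $z_i$ be a point of lowest level in block $I_i$. Put $w=(z_i-z)/\|z_i-z\|$, $I_i'=I_i\setminus\{s_i\}$ and $\kappa_n=\langle k_n,w\rangle$. For $n\in I_i'$, \eqref{eq:order} gives
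\[
\|z_i-z\|\,\kappa_n=\langle k_n,z_i-x_n\rangle+\langle k_n,x_n-z\rangle\le D_n .
\]
Hence $\max(\kappa_n,0)\le2D_n/r_i$. The points of the block are at most $4r_i$ apart, so telescoping gives $|\sum_{n\in I_i'}\kappa_n|\le V_i+4r_i$. Since $|t|=2\max(t,0)-t$, the sum $T=\sum_{n\in I_i'}|\kappa_n|$ satisfies $r_iT\le4\cD_i+r_iV_i+4r_i^2$. Thus
\begin{equation}\label{eq:T}
\sqrt{r_iT}\le C\big(r_i+V_i+\sqrt{\cD_i}\big).
\end{equation}

\emph{Step 2: the component along $w$.}
Let $\xi_n=\langle x_n-z,w\rangle$ and $\eta_n=\langle e_n,w\rangle$. Then $|\xi_n|\le2r_i$ on $I_i$, and $\xi_n-\xi_{n-1}=\eta_n-\kappa_n$. Going from left to right, cut $I_i$ into maximal intervals $B=[p,q]$ with $\sum_{p<n\le q}|\kappa_n|\le r_i$. Each of them except the last has $\sum_{p<n\le q+1}|\kappa_n|>r_i$, so there are at most $1+T/r_i$ of them. On such an interval,
\[
\sum_{n=p}^q\xi_n\eta_n=\xi_p\sum_{n=p}^q\eta_n+\sum_{p<j\le n\le q}\eta_j\eta_n-\sum_{j=p+1}^q\kappa_j\sum_{n=j}^q\eta_n .
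\]
The middle term equals $\frac12(\sum_{p<n\le q}\eta_n)^2+\frac12\sum_{p<n\le q}\eta_n^2$. The whole expression is therefore at most $3r_iV(e;B)+V(e;B)^2$ in absolute value. We add over $B$, using the Cauchy--Schwarz inequality and Property~\ref{prop:V}(2):
\begin{equation}\label{eq:along}
\Big|\sum_{n\in I_i}\xi_n\eta_n\Big|\le3V_i\sqrt{r_i^2+r_iT}+V_i^2 .
\end{equation}

\emph{Step 3: the component orthogonal to $w$.}
Let $\pi$ be the orthogonal projection onto $w^\perp$. For $n\in I_i'$ and $m\in I_i$ with $\ell_m\le\ell_n$,
\[
\langle\pi k_n,\pi x_m-\pi x_n\rangle=\langle k_n,x_m-x_n\rangle-\kappa_n\langle w,x_m-x_n\rangle\le\epsilon_n+4r_i|\kappa_n| .
\]
So the projected block satisfies \eqref{eq:order} in dimension $d-1$, with the same levels and with total error $\cE_i+4r_iT$. The induction hypothesis yields
\begin{equation}\label{eq:across}
\Big|\sum_{n\in I_i}\langle\pi(x_n-z),\pi e_n\rangle\Big|\le C_{d-1}V_i\big(2r_i+V_i+\sqrt{\cE_i+4r_iT}\big).
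\end{equation}
Adding \eqref{eq:along} and \eqref{eq:across} and using \eqref{eq:T} proves \eqref{eq:block}.

\emph{Step 4: summation over the blocks.}
Let $J=\sum_i|J_i|$, $\rho^2=\sum_ir_i^2$ and $Y=R+V+\sqrt{\cE}$. By \eqref{eq:block}, the Cauchy--Schwarz inequality and Property~\ref{prop:V}(2),
\begin{equation}\label{eq:J}
J\le CV\big(Y+\rho+\sqrt{\cD}\big).
\end{equation}
Summing \eqref{eq:energy} over $M<n\le N$ gives $2\cD\le R^2+2J+2RV+2\cE$, so $\sqrt{\cD}\le C(Y+\sqrt J)$. For $i<\nu$, summing it over $s_i<n\le s_{i+1}$ gives
\[
r_{i+1}^2-r_i^2\le H_i:=2|J_i|+2r_iV_i+2r_{i+1}V_{i+1}+2\sum_{s_i<n\le s_{i+1}}\epsilon_n .
\]
Since $r_{i+1}\notin[r_i/2,2r_i]$ and $H_i\ge0$, it follows that
\[
\tfrac34r_i^2\le|r_{i+1}^2-r_i^2|\le2H_i+r_i^2-r_{i+1}^2 .
\]
Adding these inequalities yields $\frac34\rho^2\le R^2+4J+8\rho V+4\cE$, so $\rho\le C(Y+\sqrt J)$ as well. Now \eqref{eq:J} becomes
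\[
J\le CV(Y+\sqrt J)\le CVY+\tfrac12C^2V^2+\tfrac12J .
\]
As $J$ is finite and $V\le Y$, this proves \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Problem~\ref{problem}, let $\alpha\in(0,2/L)$ and let the positive sequence $(\lambda_n)_{n\in\N}$ satisfy \eqref{eq:v2}. Then the iterates \eqref{eq:method} converge to a minimizer of $F_\lambda$. They also satisfy \eqref{eq:gaps}, and hence
\begin{equation}\label{eq:rate}
F_\lambda\Big(\frac1{n+1}\sum_{i=0}^nu_{i+1}\Big)-\min F_\lambda=O\Big(\frac1{n+1}\Big).
\end{equation}
The same conclusions hold for the inexact iterates \eqref{eq:inexact} if, in addition, $V(b)<\infty$.
\end{theorem}
\begin{proof}
By Property~\ref{prop:V}(1) we have $V(e)<\infty$ and $\sum_n\delta_n^2<\infty$. In particular $\lambda_n\to\lambda$. Fix $\hat u\in S$ and define the non-decreasing quantities
\[
R_N=\max_{n\le N}\|u_n-\hat u\|,\qquad A_N=\sum_{n<N}(\|\Delta_n\|^2+\|G_n\|^2),\qquad Z_N=\sqrt{R_N^2+A_N}.
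\]
Below, $K$ denotes constants that do not depend on $M$, $N$ or $m$.

Let $1\le M\le N$. We apply Lemma~\ref{lem:key} on $[M,N]$ with $x_n=u_n$, $\ell_n=F_\lambda(u_n)$ and $z=\hat u$. By \eqref{eq:incl},
\[
k_{n+1}=\alpha\mu_n(G_n+q_{n+1})-\alpha\delta_nG_n .
\]
Suppose that $m,n+1\in[M,N]$ and $\ell_m\le\ell_{n+1}$. Inequality \eqref{eq:three} and the subgradient inequality for $\tilde g$ give
\[
\langle G_n+q_{n+1},u_m-u_{n+1}\rangle\le\ell_m-\ell_{n+1}+\tfrac L2\|\Delta_n\|^2\le\tfrac L2\|\Delta_n\|^2 .
\]
Since $\alpha L<2$, condition \eqref{eq:order} holds with
\[
\epsilon_{n+1}=\mu_n\|\Delta_n\|^2+2\alpha R_N|\delta_n|\,\|G_n\| .
\]
By the Cauchy--Schwarz inequality, $\cE\le K(A_N+R_N\sqrt{A_N})\le KZ_N^2$. Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{eq:cauchy}
\Big|\sum_{n=M}^N\langle u_n-\hat u,e_n\rangle\Big|\le K\,V(e;[M,\infty))\,(1+Z_N).
\end{equation}

For $m\le N$, sum \eqref{eq:step} over $0\le n<m$ and apply \eqref{eq:cauchy} on $[1,m]$. This yields
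\[
\|u_m-\hat u\|^2+cA_m\le K(1+Z_N).
\]
Hence $Z_N^2\le K(1+Z_N)$, and $(Z_N)$ is bounded. By \eqref{eq:cauchy} and Property~\ref{prop:V}(2), the series $\sum_n\langle u_n-\hat u,e_n\rangle$ then satisfies the Cauchy criterion. Lemma~\ref{lem:series} gives the convergence of the iterates and \eqref{eq:gaps}. Finally \eqref{eq:rate} follows from \eqref{eq:gaps} by Jensen's inequality.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{Fest}, by Property~\ref{prop:V}(1). The order of convergence in \eqref{eq:rate} was obtained in \cite[Theorem~2]{Fest} under \eqref{eq:l1} and for $\alpha<1/L$. For $\lambda_n=\lambda$, the theorem weakens the classical hypothesis $\sum_n\|b_n\|<\infty$ of \cite{CW}, in finite dimension and for a constant step-size.
\end{remark}

We now turn to data terms of the form
\begin{equation}\label{eq:H}
f(u)=h(Au),\qquad A\text{ a matrix},\quad h\text{ strongly convex on bounded sets}.
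\end{equation}
Least squares and logistic losses are of this type. No assumption is made on the rank of $A$. Recall that $g$ is \emph{polyhedral} if its epigraph is a polyhedron. Examples are the $\ell_1$-norm and the anisotropic total variation, with or without linear constraints.

\begin{theorem}\label{thm:structured}
Consider an instance of Problem~\ref{problem} that satisfies \eqref{eq:H}, and let $\alpha\in(0,2/L)$. The iterates \eqref{eq:method} converge to a minimizer of $F_\lambda$ in each of the following cases:
\begin{enumerate}
\item $\sum_n(\lambda_n-\lambda)^2<\infty$;
\item $g$ is polyhedral and $\lambda_n\to\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the orthogonal projection onto $(\ker A)^\perp$. We have $f=f\circ P$, so $v$ and all $G_n$ lie in the range of $P$, and $\tilde f=\tilde f\circ P$. On that range $\tilde f$ is strongly convex on bounded sets. Hence $P\hat u$ is the same for all $\hat u\in S$, and there is $\sigma>0$ with
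\begin{equation}\label{eq:growth}
\tilde f(u)\ge\sigma\chi(\|P(u-\hat u)\|),\qquad\chi(t)=\min(t,t^2).
\end{equation}
Indeed, strong convexity gives \eqref{eq:growth} when $\|P(u-\hat u)\|\le1$, and convexity extends it to all $u$.

Put $t_n=\|P(u_n-\hat u)\|$. In both cases $\delta_n\to0$. For large $n$ we thus have $\mu_n\ge1/2$ and
\begin{equation}\label{eq:absorb}
2|\langle u_{n+1}-\hat u,e_{n+1}\rangle|\le2\alpha\|v\|\,|\delta_n|\,t_{n+1}\le\tfrac c2\tilde f(u_{n+1})+K\delta_n^2 .
\end{equation}
The last step uses \eqref{eq:growth}, with Young's inequality if $t_{n+1}\le1$ and the smallness of $\delta_n$ otherwise. Then \eqref{eq:step} gives
\begin{equation}\label{eq:fejer}
\|u_{n+1}-\hat u\|^2+\tfrac c2(\tilde f+\tilde g)(u_{n+1})\le\|u_n-\hat u\|^2+K\delta_n^2\qquad(n\ge n_0),
\end{equation}
where $K$ and $n_0$ do not depend on $\hat u\in S$.

1) Summing \eqref{eq:fejer} shows that $\sum_n\tilde f(u_n)<\infty$. By \eqref{eq:absorb}, the series in Lemma~\ref{lem:series} converges absolutely, and the claim follows.

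2) We first show that $\rho_n=\dist(u_n,S)$ tends to zero. We use Hoffman's bound \cite{Hoffman}: the distance from a point to a non-empty polyhedron is at most a constant times its violation of the defining linear constraints. The set $S=\{u:Pu=P\hat u,\ \tilde g(u)\le0\}$ is a polyhedron, and $u_n$ lies in the domain of $\tilde g$ for $n\ge1$. So $\rho_n\le\kappa(t_n+\tilde g(u_n))$ for some $\kappa>0$, and \eqref{eq:growth} gives
\[
(\tilde f+\tilde g)(u_n)\ge\min(1,\sigma)\,\chi\big(\rho_n/(2\kappa)\big).
\]
In \eqref{eq:fejer}, let $\hat u$ be the projection of $u_n$ onto $S$. Lemma~\ref{lem:scalar}, applied to $\rho_n^2$, yields $\rho_n\to0$.

Next we show that, for large $n$,
\begin{equation}\label{eq:face}
q_n\in\partial\tilde g(s_n)\quad\text{for some }s_n\in S,\qquad\text{with }\|u_n-s_n\|\to0 .
\end{equation}
The non-empty sets $\Pi_q=\{u:q\in\partial\tilde g(u)\}=\argmin(\tilde g-\langle q,\cdot\rangle)$ are projections of faces of the epigraph of $\tilde g$. They therefore form a finite family of polyhedra. Disjoint polyhedra are at positive distance from each other. As $u_n\in\Pi_{q_n}$ and $\rho_n\to0$, the set $\Pi_{q_n}$ meets $S$ for large $n$. Hoffman's bound, applied to finitely many polyhedra, gives $\dist(u_n,\Pi_{q_n}\cap S)=O(\rho_n)$. This proves \eqref{eq:face}.

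It remains to control the motion parallel to $S$, which we do with an inscribed ball as in \cite{Tanaka}. Let $W$ be the linear span of $S-S$ and let $Q$ be the orthogonal projection onto $W$. Choose $z\in S$ and $r>0$ such that $z+w\in S$ for all $w\in W$ with $\|w\|\le r$. Since $\tilde g$ vanishes on $S$, \eqref{eq:face} gives $\langle q_n,z+w-s_n\rangle\le0$ for these $w$. In other words $\langle Qq_n,s_n-z\rangle\ge r\|Qq_n\|$, and so
\[
\langle Qq_n,u_n-z\rangle\ge\tfrac r2\|Qq_n\|\qquad\text{for large }n .
\]
Because $W\subset\ker P$, we have $Qv=QG_n=0$. Relation \eqref{eq:incl} then reduces to $Q\Delta_n=-\alpha\mu_nQq_{n+1}$, and for large $n$
\[
\|Q(u_n-z)\|^2-\|Q(u_{n+1}-z)\|^2\ge-2\langle Q\Delta_n,u_{n+1}-z\rangle\ge r\|Q\Delta_n\| .
\]
Thus $\sum_n\|Q\Delta_n\|<\infty$, and $Qu_n$ converges. Also $\|(u_n-z)-Q(u_n-z)\|\le\rho_n\to0$. So $(u_n)$ converges, and its limit lies in $S$.
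\end{proof}

\begin{remark}
The deconvolution experiment in \cite{Fest} has a least squares data term and an $\ell_1$ penalty. One of its sequences is $\lambda_n=\lambda(1+\beta n^{-\theta})$ with $\theta=1.01$, just inside the range allowed by \eqref{eq:l1}. By Theorem~\ref{thm:structured}(2), any $\theta>0$ can be used, and so can a logarithmic decay. With a nuclear norm or isotropic total variation penalty, Theorem~\ref{thm:structured}(1) allows any $\theta>1/2$.
\end{remark}

\section{Examples of divergence}\label{sec:examples}

In this section $\lambda$, $L$ and $\alpha\in(0,2/L)$ are fixed. Convex problems with non-convergent central paths are known \cite{BP}. Our task is different, because the sequence $(\lambda_n)$ is prescribed and the problem has to be adapted to it. In the instances below $S$ is a segment. The deviations $\lambda_n-\lambda$ push the iterates off the segment, and the penalty turns this displacement into a drift along it.

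\begin{theorem}\label{thm:divergence}
Let $\lambda_n>0$, $\lambda_n\to\lambda$, $2\le p<\infty$ and $p'=p/(p-1)$. Suppose that there is no decomposition
\begin{equation}\label{eq:decomp}
\lambda_n-\lambda=\xi_n-\xi_{n+1}+\eta_n\qquad\text{with }\xi\in\ell^p,\ \eta\in\ell^{p'} .
\end{equation}
Then there is an instance of Problem~\ref{problem} in $\R^2$, with $g$ non-negative and of compact domain, for which the iterates \eqref{eq:method} diverge from every starting point. For $p=2$ the hypothesis means that $\sum_n(\lambda_n-\lambda)^2=\infty$, and $f$ can be taken to be a least squares term.
\end{theorem}
\begin{proof}
Write $u=(x,y)$ and let $f(u)=\frac a2x^2-\lambda x$, with $a=L$ if $p=2$ and $a=0$ otherwise. For $p=2$ this is $\frac L2(x-\lambda/L)^2$ up to a constant. Let $\Omega=[-1,1]^2$, and let $X$ be the set of continuous convex functions $\psi$ on $\Omega$ with $0\le\psi(x,y)\le|x|^p$. With the uniform distance, $X$ is a non-empty complete metric space. We extend each $\psi\in X$ by $+\infty$ outside $\Omega$ and take $g(u)=1+x+\psi(u)$. This defines an instance of Problem~\ref{problem}, and $u_1\in\Omega$ for every $u_0$.

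For $N\ge1$ and $s=\pm1$, let $U_{N,s}$ be the set of $\psi\in X$ with the following property: for every $u_1\in\Omega$, the subsequent iterates satisfy $sy_n>1/2$ for some $n\ge N$. We show that each $U_{N,s}$ is open and dense. By Baire's theorem some $\psi$ then belongs to all of them. For this $\psi$ we always have $\limsup y_n\ge1/2$ and $\liminf y_n\le-1/2$, which proves the theorem.

The point $u_{n+1}$ is the unique minimizer over $\Omega$ of a function that depends continuously, in the uniform norm, on $(\psi,u_n)$. So each iterate is a continuous function of $(\psi,u_1)$. Since $\Omega$ is compact, $U_{N,s}$ is open.

For density we may take $s=1$, by symmetry. Given $\psi\in X$ and $0<\epsilon<1$, define on $\Omega$
\[
\psi_\epsilon(x,y)=\max\Big\{\psi(x,y)-\epsilon,\ \frac{\epsilon|x|^p}{(2+y)^{p-1}}\Big\}.
\]
The second entry is convex, being a perspective of $\epsilon|x|^p$. Thus $\psi_\epsilon\in X$ and $|\psi_\epsilon-\psi|\le\epsilon$ on $\Omega$. Where $|x|^p<\epsilon$, the function $\psi_\epsilon$ equals the second entry. We claim that $\psi_\epsilon\in U_{N,1}$. Its iterates satisfy
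\begin{equation}\label{eq:xy}
x_{n+1}+\alpha\lambda_n\zeta_n=(1-\alpha a)x_n-\alpha(\lambda_n-\lambda),\qquad y_{n+1}=y_n-\alpha\lambda_n\zeta_n',
\end{equation}
with $(\zeta_n,\zeta_n')\in\partial\psi_\epsilon(u_{n+1})$. The subgradient inequality, tested at $(0,y_{n+1})$, gives $\zeta_nx_{n+1}\ge\psi_\epsilon(u_{n+1})\ge\epsilon3^{1-p}|x_{n+1}|^p$. Since $|1-\alpha a|\le1$ and $\inf_n\lambda_n>0$, there is $c'>0$ with
\[
|x_{n+1}|+c'|x_{n+1}|^{p-1}\le|x_n|+\alpha|\lambda_n-\lambda| .
\]
By Lemma~\ref{lem:scalar}, $x_n\to0$.

Suppose that $y_n\le1/2$ for all $n\ge N$. For large $n$ we have $|x_{n+1}|^p<\epsilon$, and the only constraint of $\Omega$ that can be active at $u_{n+1}$ is $y\ge-1$. Differentiating the second entry then gives
\[
|\zeta_n|\le p|x_{n+1}|^{p-1},\qquad\zeta_n'\le-\epsilon(p-1)3^{-p}|x_{n+1}|^p .
\]
As $(y_n)$ is bounded, the second equation in \eqref{eq:xy} forces $(x_n)\in\ell^p$. Consequently $(\zeta_n)$ and $(ax_n)$ belong to $\ell^{p'}$. The first equation in \eqref{eq:xy} is then a decomposition \eqref{eq:decomp}, with $\xi_n=x_n/\alpha$ and $\eta_n=-ax_n-\lambda_n\zeta_n$ for $n\ge1$. This contradiction proves the claim.
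\end{proof}

\begin{corollary}\label{cor:exact}
The following statements hold.
\begin{enumerate}
\item A positive sequence is admissible for the instances that satisfy \eqref{eq:H} and have a polyhedral $g$ if and only if $\lambda_n\to\lambda$.
\item It is admissible for all instances that satisfy \eqref{eq:H} if and only if $\sum_n(\lambda_n-\lambda)^2<\infty$.
\item Let $\vartheta:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\liminf_{t\downarrow0}\vartheta(t)/t^2=0$. Theorem~\ref{thm:main} becomes false if $|\cdot|^2$ is replaced by $\vartheta(|\cdot|)$ in \eqref{eq:v2}.
\end{enumerate}
The first two statements remain true if only least squares data terms are considered.
\end{corollary}
\begin{proof}
1) Sufficiency is Theorem~\ref{thm:structured}(2). For necessity take $d=1$, $f(u)=\frac L2(u-2\lambda/L)^2$ and $g(u)=|u|$, so that $S=\{\lambda/L\}$. If $u_n\to\lambda/L$, then eventually $u_{n+1}=u_n-\alpha(Lu_n-2\lambda)-\alpha\lambda_n$, which forces $\lambda_n\to\lambda$.

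2) Sufficiency is Theorem~\ref{thm:structured}(1). Necessity follows from 1) and Theorem~\ref{thm:divergence} with $p=2$.

3) Choose $\tau_j\downarrow0$ with $\tau_1<\min(1,\lambda)$ and $\vartheta(\tau_j)\le2^{-j}\tau_j^2$. Let $(\lambda_n-\lambda)$ consist of consecutive groups, the $j$-th of which repeats the pair $(\tau_j,-\tau_j)$ exactly $N_j=\lceil\tau_j^{-2}\rceil$ times. The sum over an interval that starts in group $j$ is at most $\tau_j$ in absolute value, and at most $2N_j$ disjoint intervals start there. The modified supremum is thus at most $\sum_{j\ge1}2N_j\vartheta(\tau_j)\le4$. But $\sum_n(\lambda_n-\lambda)^2=\infty$, so the sequence is not admissible, by 2).
\end{proof}

By Corollary~\ref{cor:exact}(2), condition \eqref{eq:v2} is also necessary for the alternating sequences of Remark~\ref{rem:sign}. Our last result shows that it gives the exact threshold for slower oscillations too.

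\begin{corollary}\label{cor:sine}
Let $0<\beta<1$, $\theta>0$, $0<\gamma\le1$, and $\lambda_n=\lambda(1+\beta n^{-\theta}\sin(n^\gamma))$ for $n\ge1$. This sequence is admissible for all instances of Problem~\ref{problem} if and only if $\theta>1-\gamma/2$.
\end{corollary}
\begin{proof}
We use the Kusmin--Landau inequality \cite[Theorem~2.1]{GK}: if $\varphi'$ is monotone on an interval and stays at distance at least $\tau>0$ from the integers, then the sum of $\exp(2\pi\mathrm{i}\varphi(n))$ over that interval is $O(1/\tau)$. Together with summation by parts, it gives, for positive non-increasing weights $w_n$ and $j=1,2$,
\begin{equation}\label{eq:KL}
\Big|\sum_{n=m}^{m'}w_n\exp(\mathrm{i}jn^\gamma)\Big|\le Kw_m\,m^{1-\gamma}\qquad(1\le m\le m'\le2m).
\end{equation}

Let $\theta>1-\gamma/2$. Adding \eqref{eq:KL} over dyadic intervals shows that the tails of $\sum_n(\lambda_n-\lambda)$ are $O(n^{1-\gamma-\theta})$. Since $\sum_nn^{1-\gamma-2\theta}<\infty$, Property~\ref{prop:V}(3) gives \eqref{eq:v2}, and Theorem~\ref{thm:main} applies.

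Let $\theta\le1-\gamma/2$. Put $p=2/\gamma$ and $\phi_n=n^{-\gamma/2}\sin(n^\gamma)/\log n$ for $n\ge2$. Then $\phi\in\ell^p$. Moreover $\phi_{n+1}-\phi_n=O(n^{-1/p'}/\log n)$, so these differences belong to $\ell^{p'}$. If \eqref{eq:decomp} held, summation by parts and H\"older's inequality would bound the partial sums of $\sum_n(\lambda_n-\lambda)\phi_n$. However,
\[
(\lambda_n-\lambda)\phi_n\ge\lambda\beta\,\frac{\sin^2(n^\gamma)}{n\log n}=\lambda\beta\,\frac{1-\cos(2n^\gamma)}{2n\log n}.
\]
The cosine terms form a convergent series by \eqref{eq:KL}, so the partial sums tend to infinity. Hence \eqref{eq:decomp} fails, and Theorem~\ref{thm:divergence} applies.
\end{proof}

\begin{remark}
For $\gamma=1/2$ and $\theta=3/4$, both $\sum_n(\lambda_n-\lambda)$ and $\sum_n(\lambda_n-\lambda)^2$ converge, yet the sequence is not admissible for all instances. These two necessary conditions therefore cannot take the place of \eqref{eq:v2}.
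\end{remark}

\section{Conclusions}\label{sec:conclusions}

The fixed-point continuation method converges on every instance of Problem~\ref{problem} when the partial sums of $\lambda_n-\lambda$ have finite $2$-variation. The exponent cannot be increased, and the condition is exact for the one-signed, alternating and sinusoidal sequences considered above. For least squares data terms the admissible sequences are completely described: the deviations must be square summable for general convex penalties, and need only tend to zero for polyhedral ones. In $\ell_1$-regularized inversion the parameter may thus be lowered to its target as slowly as one wishes.

Two questions are not settled here. We do not claim that \eqref{eq:v2} is necessary for every sequence that is admissible for all instances. Also, the constant in Lemma~\ref{lem:key} depends on the dimension, so our proof of Theorem~\ref{thm:main} does not extend to Hilbert spaces.

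\begin{thebibliography}{99}

\bibitem{AFM} Atchad\'e, Y.F., Fort, G., Moulines, E.: On perturbed proximal gradient algorithms. J. Mach. Learn. Res. \textbf{18}(10), 1--33 (2017)

\bibitem{ACC} Attouch, H., Cabot, A., Czarnecki, M.-O.: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. Trans. Amer. Math. Soc. \textbf{370}, 755--790 (2018)

\bibitem{AC} Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differential Equations \textbf{248}, 1315--1344 (2010)

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)

\bibitem{BP} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. \textbf{195}, 553--603 (2022)

\bibitem{BCCH} Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025)

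\bibitem{CMR} Castaing, C., Marie, N., Raynaud de Fitte, P.: Sweeping processes perturbed by rough signals. arXiv:1702.06495 (2017)

\bibitem{CW} Combettes, P.L., Wajs, V.R.: Signal recovery by proximal forward-backward splitting. Multiscale Model. Simul. \textbf{4}, 1168--1200 (2005)

\bibitem{Fest} Fest, J.-B., Heikkil\"a, T., Loris, I., Martin, S., Ratti, L., Rebegoldi, S., Sarnighausen, G.: On a fixed-point continuation method for a convex optimization problem. arXiv:2212.12256 (2022)

\bibitem{GM} Goldfarb, D., Ma, S.: Convergence of fixed-point continuation algorithms for matrix rank minimization. Found. Comput. Math. \textbf{11}, 183--210 (2011)

\bibitem{GK} Graham, S.W., Kolesnik, G.: Van der Corput's Method of Exponential Sums. Cambridge University Press (1991)

\bibitem{HYZ} Hale, E.T., Yin, W., Zhang, Y.: Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. SIAM J. Optim. \textbf{19}, 1107--1130 (2008)

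\bibitem{Hoffman} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards \textbf{49}, 263--265 (1952)

\bibitem{LMT} Le, B.K., Mordukhovich, B.S., Th\'era, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)

\bibitem{LFP} Liang, J., Fadili, J., Peyr\'e, G.: Convergence rates with inexact non-expansive operators. Math. Program. \textbf{159}, 403--434 (2016)

\bibitem{LR} Loris, I., Rebegoldi, S.: Convergence analysis of a primal-dual optimization-by-continuation algorithm. J. Comput. Appl. Math. \textbf{457} (2025)

\bibitem{MP} Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata \textbf{38}, 211--227 (1991)

\bibitem{Tanaka} Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. \textbf{9}, 163--177 (1979)

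\bibitem{Young} Young, L.C.: An inequality of the H\"older type, connected with Stieltjes integration. Acta Math. \textbf{67}, 251--282 (1936)

\end{thebibliography}

\end{document}
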